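# Implied Constraints for Group Quarters Invariants: Message Size, Number of Sweeps, and the Cost of Never Failing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Census TopDown algorithm stays consistent with block-level public knowledge by passing implied constraints up the geographic hierarchy. For group quarters invariants on $n$ people and $k$ housing types, Abowd et al. give two complete descriptions of these constraints: $2^k$ inequalities, or a flow network that can be as large as the list of blocks.

We determine how far they can be compressed, under any encoding, by an algorithm that sweeps up and down the hierarchy $p$ times. For fixed $p$ and $\omega(\log n)\le k\le n^{o(1)}$, the optimal worst-case message size for deciding whether a national histogram extends to the blocks is $n^{2/(p+1)+o(1)}$ bits. We also find the optimal exponent for approximating the distance to feasibility.

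In the same range of parameters, and for fixed $\epsilon$, consider $\epsilon$-differentially private mechanisms whose only confidential input is the national histogram and whose output is always extendable. At the threshold exponent, error $O(k/\epsilon)$ is attainable. At any smaller exponent, the worst-case error exceeds $n^{1/(p+1)}$. If the output may fail to be extendable with probability $n^{-100}$, then one sweep achieves both message size and error $n^{o(1)}$.

## 1. INTRODUCTION

Differential privacy [8] protects the main tabulations of the 2020 U.S. Census through the TopDown algorithm [1, 2]. TopDown produces a private national histogram and then adds geography one level at a time. Some facts about each block are public, and the final records must agree with them. The national histogram must therefore obey *implied constraints*, which hold exactly when it can be extended to the blocks.

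Abowd et al. [1] proved that extendability is NP-complete in general, and they solved the case of group quarters with network flows. We ask how much their solution of that case can be improved.

### 1.1 The Size of Implied Constraints

Suppose each block has a public population and a public set of permitted housing types. Theorem 3 of [1] gives one implied inequality for each of the $2^k$ sets of types. Section 7.3 of [1] replaces these with a network having one node for each combination of types that occurs in a block.

Once $k$ is well above $\log n$, all blocks can have different combinations. A state must then hand its whole list of blocks to the root, although one purpose of the hierarchy is to keep each problem small. One might hope for a better encoding, or for a short list of constraints that is nearly complete.

### 1.2 Additional Sweeps

TopDown makes one sweep: constraints travel up and histograms travel down. With a second sweep, the root could ask for only the information that matters.

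**EXAMPLE 1.** *The types are dormitory ($D$), military ($M$) and household ($H$). State 1 has one block of 100 people that permits $\{D,M\}$. State 2 has blocks of 30, 20 and 10 people that permit $\{D,M\}$, $\{D,H\}$ and $\{M,H\}$. The national histogram $(D,M,H)=(60,60,40)$ is not extendable, because 130 people must have type $D$ or $M$.*

*Had State 1 permitted $\{D,H\}$ instead, the obstruction would have involved the block of 20. State 2 cannot tell which of its numbers is needed until it hears about State 1.*

### 1.3 Contributions of the Paper

The first three results below are for a fixed number $p$ of sweeps and for

$$k/\log n\to\infty,\qquad \log k/\log n\to0. \tag{1}$$

- The optimal message size for deciding extendability is $n^{2/(p+1)+o(1)}$. For one sweep, the network of [1] is therefore optimal up to a factor $n^{o(1)}$ among all encodings. Two sweeps have exponent $2/3$, and three have exponent $1/2$.
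- Tolerating $n^\delta$ misplaced records changes the exponent to $\min\{2/(p+1),\,2(1-\delta)/p\}$.
- The same threshold governs the accuracy of pure differentially private mechanisms that see only the national histogram and never violate the implied constraints. It disappears if rare violations are allowed.
- For $\log^2n\le k\le n$, messages whose size is a sufficiently large fixed power of $k$ require $\Theta(\log n/\log k)$ sweeps.

These are worst-case bounds on communication, not on running time. For a small fixed $k$, the $2^k$ inequalities are already adequate.

Section 2 gives the model and Section 3 reviews earlier work. Sections 4 and 5 present the lower bound and the algorithm. Sections 6 and 7 treat private release. Proofs are in the appendix.

## 2. PROBLEM STATEMENT

### 2.1 Notation

The types are $[k]=\{1,\dots,k\}$, with $k\ge2$. We view each block as a collection of *slots*, one per resident. There are $n$ slots, and slot $v$ has the nonempty permitted set $Y_v\subseteq[k]$ of its block. Empty blocks are ignored.

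The invariants of [1] may also prescribe minimum or exact counts. Those people can be placed in advance and subtracted from the histogram, at a cost of $k$ counters per message. We assume this has been done.

An *assignment* $a$ chooses $a(v)\in Y_v$ for every slot. Its histogram is $h(a)\in\mathbb Z^k$. A vector is *extendable* if it equals $h(a)$ for some $a$. We write $e_j$ for a unit vector, $y(S)=\sum_{j\in S}y_j$, and

$$N(S)=|\{v:Y_v\subseteq S\}|.$$

For a target $x\in\mathbb Z^k$, define

$$\operatorname{ex}(y)=\sum_j\max(y_j-x_j,0),\qquad d(x)=\min_a\operatorname{ex}(h(a)).$$

An assignment attaining $d(x)$ is *optimal*. Since $\|h(a)-x\|_1=2\operatorname{ex}(h(a))-n+x([k])$, optimal assignments minimize the $L_1$ distance to $x$. When $x$ is a histogram of $n$ records, $d(x)$ is the number of records that must change to make it extendable. Borrowing a term from [1, Section 9], we call it the *distance to feasibility*.

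We use the classical deficiency form of Hall's theorem.

**LEMMA 1.** *For every $x\in\mathbb Z^k$, $d(x)=\max_{S\subseteq[k]}(N(S)-x(S))$. Also, $\operatorname{ex}(y)\ge d(x)$ for every convex combination $y$ of extendable histograms.*

The proof is in Appendix A.

### 2.2 Sweep Protocols

A *hierarchy* is a rooted tree whose leaves are the blocks. Each leaf knows its own invariants, and the root knows $x$. All nodes know $n$, $k$ and the tree, and they share a random string.

**Definition 1.** *In a* sweep, *each non-root node hears from its children and then sends one message to its parent. Afterwards, one message travels down each edge, starting from the root. A protocol has* size $\ell$ *if every message has $\ell$ bits. Nodes have unlimited memory and computing power.*

Sending complete implied constraints upward is a one-sweep protocol, whether they are written as inequalities, as an integer program with auxiliary variables, or in any other form.

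### 2.3 Privacy

In [1, Section 2.2], the first private table is computed from the coarse table alone. We keep this restriction.

**Definition 2.** *A* first-stage mechanism *is a protocol in which the root holds a confidential histogram $x$ of $n$ records, has private coins, and outputs a histogram $\tilde x$. The following properties must hold for every choice of the public sets $Y_v$.*

- *It is $\epsilon$-*differentially private *if changing one record of any $x$ changes the probability of each output by a factor of at most $e^\epsilon$.*
- *It is* always consistent *if $\tilde x$ is extendable with probability 1 whenever $x$ is.*
- *It has* error at most $\alpha$ *if $\frac12\|\tilde x-x\|_1\le\alpha$ with probability at least $2/3$ whenever $x$ is extendable.*

### 2.4 The Problem and Its Answer

**Problem 1 (Gap Extension).** *Given a histogram $x$ of $n$ records and an integer $\Delta\ge1$, distinguish $d(x)=0$ from $d(x)\ge\Delta$ with probability at least $2/3$.*

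The case $\Delta=1$ is the decision problem of [1] for these invariants. Let $\ell_p(n,k,\Delta)$ be the least size at which every hierarchy has a $p$-sweep protocol for Problem 1.

**THEOREM 1.** *Fix $p\ge1$ and $0\le\delta<1$, and let $k=k(n)$ satisfy (1). Then*

$$\ell_p(n,k,\lceil n^\delta\rceil)=n^{\sigma+o(1)},\qquad \sigma=\min\Big\{\frac2{p+1},\ \frac{2(1-\delta)}p\Big\}.$$

Appendix D derives this from Theorems 2 and 3.

## 3. RELATED WORK

The production version of TopDown is described in [2], and Ghazi et al. [9] propose more accurate post-processing. We know of no earlier lower bound on the size of its implied constraints.

The closest result for one sweep is due to Liberty, Mitzenmacher, Thaler and Ullman [14]. Building on [13], they show that row sampling is an essentially optimal sketch for itemset frequencies. The count $N(S)$ is an itemset frequency, so our lower bound for $p=1$ is close to theirs. Our contribution is the tight exponent for every $p$.

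For several rounds, Assadi, Chen and Khanna [4] embed pointer chasing in weighted cuts. Their bounds are quadratic in the size of the ground set, which here is $k$. Chakrabarty, Graur, Jiang and Sidford [6] use layers of rapidly decreasing weight to bound the rounds needed for submodular minimization. Their bound concerns value queries rather than arbitrary messages. We borrow the layering idea from these works. Our pointer-chasing lemma is a standard one [11, 16], proved here for completeness.

Selection in $p$ passes has space exponent $1/p$ [11, 15]. Streaming algorithms for low-dimensional linear programs use a number of passes that grows with the dimension [5]. Work on streaming load balancing [3] studies approximation with memory at least linear in the number of clients. None of these gives the exponent $2/(p+1)$.

Our algorithms adapt three known ideas: sampling a residual network [12], learning an allocation rule from a sample [7], and sampling a hyperedge according to its rarest pair of vertices [17].

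## 4. HARDNESS RESULTS

**THEOREM 2.** *Let $p,r,\Delta$ be positive integers and let $q\ge2$ be a power of two. Put*

$$s=q^r,\qquad w=2r(q-1),\qquad K=\Big\lceil\sqrt{2s\ln(40pws)}\Big\rceil,\qquad R=2^{r+1}wK.$$

*If $k\ge pw+2$ and $n\ge4w(3R)^p(\Delta+K)$, then*

$$\ell_p(n,k,\Delta)\ge\frac{s}{50p^3}.$$

*The bound holds on a hierarchy consisting of a root, $p+1$ states and their blocks. It also holds for the memory of any algorithm that makes $p$ passes over the list of slots.*

The proof is in Appendix B.

By Lemma 1, the answer depends on the most violated set $S$. We form $p$ groups of types and arrange that this set meets group $t$ in a codeword naming a pointer $z_t$. State $t$ holds a table of $s$ entries that turns $z_t$ into $z_{t+1}$. As in Example 1, it does not know which entry matters.

Each state must outweigh all later ones. Storing each entry in separate blocks would multiply the population by about $s$ per state, which gives only the exponent $1/p$. We instead store the Fourier coefficients of the table, and the factor drops to about $\sqrt s$. The last state needs about $s$ people, so $n\approx s^{(p+1)/2}$.

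## 5. THE MULTI-SWEEP ALGORITHM

**THEOREM 3.** *For every hierarchy and every $p\ge1$, the following $p$-sweep protocols exist. They accept any target $x\in\mathbb Z^k$.*

1. *A protocol of size $\operatorname{poly}(k,\log n)\cdot n^{2/(p+1)}$ always ends with an assignment at the leaves whose histogram the root knows. This assignment is optimal with probability at least $0.9$.*
2. *For $1\le\Delta\le n$, a protocol of size $\operatorname{poly}(k,\log n)\cdot(n/\Delta)^{2/p}$ estimates $d(x)$ within $\Delta/4$ with probability at least $0.9$.*

The proof is in Appendix C. Both protocols run the following algorithm, with different values of an integer parameter $m$.

### 5.1 Initialization

Put

$$L=\lceil\ln(60pk\cdot k!)\rceil,\qquad \gamma=12k^2\sqrt{L/m}.$$

The leaves maintain an assignment $a$, initially $a(v)=\min Y_v$. For $i\ne j$, the *class* $C_{ij}=\{v:a(v)=i,\ j\in Y_v\}$ consists of the slots that can move from $i$ to $j$. To report a slot means to send its name, $Y_v$ and $a(v)$, which takes $O(k+\log n)$ bits.

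In sweep $t$, let $D=\gamma^{t-1}n$. This will be an upper bound on $\operatorname{ex}(h(a))-d(x)$. If $D\le m$, run an exact sweep and stop. Otherwise run a sampling sweep.

### 5.2 The Exact Sweep

Each node reports the histogram of its subtree and $m$ members of each class, or all members if there are fewer. The root finds the best assignment that differs from $a$ only on the slots it received. It broadcasts the changes and uses the resulting excess as its estimate of $d(x)$.

### 5.3 The Sampling Sweep

For each nonempty class, let $\tau_{ij}=\min(1,2D/|C_{ij}|)$. Let $\tau_v$ be the largest $\tau_{ij}$ among the classes containing $v$, or 0 if there is none. For an ordering $\rho$ of the types, let $\rho(v)$ be the first type of $Y_v$ in that ordering.

1. The shared string gives each slot a fresh uniform label $u_v\in[0,1]$. Each node reports its subtree's histogram, its class sizes, and the (up to) $5m$ members of each class with the smallest labels.
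2. The root's *sample* consists of the received slots with $u_v\le m\tau_v/D$. For every ordering $\rho$, it forms
$$\hat\mu_\rho=\frac Dm\sum_{v\in\text{sample}}(e_{\rho(v)}-e_{a(v)}).$$
3. The root chooses a distribution $\lambda$ on orderings that minimizes $\operatorname{ex}(h(a)+\sum_\rho\lambda_\rho\hat\mu_\rho)$. The minimum is its estimate of $d(x)$. The $\hat\mu_\rho$ lie in a hyperplane, so by Carathéodory's theorem $\lambda$ needs at most $k$ orderings.
4. The root rounds the entries of $\lambda$ to adjacent multiples of $1/(kn)$, keeping their sum equal to 1. It broadcasts the result $\lambda'$ and the class sizes.
5. Independently, each slot with probability $\tau_v$ draws $\rho\sim\lambda'$ and moves to $\rho(v)$.

### 5.4 Consequences

**COROLLARY 1.**

1. *If $k\ge2p+2$ and $n$ is large enough in terms of $k$ and $p$, then $\ell_p(n,k,1)\ge2^{\lfloor(k-2)/(2p)\rfloor}/(50p^3)$.*
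2. *Fix a sufficiently large integer $c$. For $\log^2n\le k\le n$ and $n\to\infty$, the least $p$ with $\ell_p(n,k,1)\le k^c$ is $\Theta(\log n/\log k)$.*

The proof is in Appendix D.

A slot's current type can be recomputed from its name, its permitted set, the earlier broadcasts and the random string. So the algorithm also runs in $p$ passes over a stream of slots, provided the random string can be reread for free. In that model, Theorem 1 gives the space complexity of deciding whether $n$ streamed clients can be matched to $k$ servers with given capacities that sum to $n$.

## 6. APPLICATIONS TO PRIVATE RELEASE

**THEOREM 4.** *Fix $p$ and $\epsilon>0$, and let $k$ satisfy (1). Consider $p$-sweep first-stage mechanisms that are $\epsilon$-differentially private and always consistent.*

1. *On every hierarchy, there is one of size $n^{2/(p+1)+o(1)}$ with error at most $20k/\epsilon$.*
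2. *Fix $0<\sigma<2/(p+1)$ and $0\le\delta<1-p\sigma/2$. For all large $n$, there is a hierarchy on which every such mechanism of size at most $n^\sigma$ has error at least $n^\delta$.*

The proof is in Appendix E.

Since $1-p\sigma/2>1/(p+1)$, the exponent of the error jumps at the threshold. For one sweep, messages of size $n^{0.99}$ already force error above $\sqrt n$, however large the fixed privacy-loss budget is.

## 7. ALLOWING A FAILSAFE

Section 9 of [1] provides a failsafe for the occasions when omitted constraints cause infeasibility. Allowing such occasions, even very rarely, removes the lower bound of Theorem 4.

**THEOREM 5.** *Let $J\ge1$ be an integer, $\epsilon>0$, $0<\beta<1/2$, and $\alpha=\lceil(2k/\epsilon)\ln(4k/\beta)\rceil$. Every hierarchy has a one-sweep $\epsilon$-differentially private first-stage mechanism of size*

$$n^{2/J}\cdot\operatorname{poly}(k,\log n,\alpha,\log(1/\beta))$$

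*with the following guarantee. If $x$ is extendable, then with probability at least $1-\beta$ the output is extendable and $\|\tilde x-x\|_1\le(13k^3)^J\alpha$.*

The proof is in Appendix F.

Under (1), take $\epsilon$ fixed, $\beta=n^{-100}$ and $J=\lceil\sqrt{\log n/\log k}\rceil$. Then both the size and the error are $n^{o(1)}$.

The mechanism relies on the true histogram being feasible. The noisy histogram is then close to the feasible region, and a coarse sketch is enough to find a direction leading into that region. The theorem concerns the national histogram. Theorem 3 can extend it to the blocks in further sweeps.

## 8. CONCLUSIONS AND FUTURE WORK

In the range (1), the flow network of [1] is essentially the smallest complete description of its implied constraints. Further sweeps lower the exponent to exactly $2/(p+1)$.

We do not know whether the trade-off between size and error in Theorem 5 is optimal. The exact exponent for $k=\Theta(\log n)$ also remains open.

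## 9. REFERENCES

[1] J. Abowd, R. Ashmead, S. Garfinkel, D. Kifer, P. Leclerc, A. Machanavajjhala, B. Moran, and W. Sexton. Census TopDown: Differentially private data, incremental schemas, and consistency with public knowledge. Draft, July 2019.

[2] J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*, 2022.

[3] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, and R. Wang. Streaming and communication complexity of load-balancing via matching contractors. arXiv:2410.16094.

[4] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[5] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

[6] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022.

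[7] N. Devanur and T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Denoising the US Census: Succinct block hierarchical regression. arXiv:2603.10099.

[10] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

[11] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*, 2009.

[12] D. Karger and M. Levine. Random sampling in residual graphs. In *STOC*, 2002.

[13] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

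[14] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[15] J. I. Munro and M. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[17] T. Soma and Y. Yoshida. Spectral sparsification of hypergraphs. In *SODA*, 2019.

# APPENDIX

## A. PROOF OF LEMMA 1

Every convex combination $y$ of extendable histograms has $y(S)\ge N(S)$. Hence $\operatorname{ex}(y)\ge y(S)-x(S)\ge N(S)-x(S)$ for all $S$.

Conversely, take an optimal assignment with histogram $h$. Draw an arc $i\to j$ whenever $C_{ij}\ne\emptyset$. Let $S$ contain the types with $h_j>x_j$ and all types reachable from them.

No type in $S$ has $h_j<x_j$, since moving one slot along each arc of a simple path to it would lower the excess. No arc leaves $S$, so $h(S)=N(S)$. Therefore $d(x)=h(S)-x(S)=N(S)-x(S)$. □

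## B. PROOF OF THEOREM 2

### B.1 Pointer Chasing

Let $Z$ be a set of size $s$. Players $P_0,\dots,P_p$ have independent uniform inputs:

- $P_0$ holds $z_1\in Z$;
- $P_t$ holds $\pi_t:Z\to Z$, for $1\le t<p$;
- $P_p$ holds $\pi_p:Z\to\{\pm1\}$.

Put $z_{t+1}=\pi_t(z_t)$. In each of $p$ rounds, the players write $\ell$ bits each on a common board, in the order $P_p,\dots,P_0$.

**LEMMA 2.** *A guess computed from the final board equals $z_{p+1}$ with probability at most $\frac12+p\sqrt{p\ell/(2s)}$.*

PROOF. Fix the random string. In round $t$, let $P_{t-1}$ also write $z_t$. It can do so because $z_{t-1}$ was written in the previous round, or because $t=1$.

Let $\Pi_t$ be the board just before $P_{t-1}$ writes in round $t$, and let $\Pi_{p+1}$ be the final board. Let $\delta_t$ be the expected total variation distance from uniform of the law of $z_t$ given $\Pi_t$. Then $\delta_1=0$.

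The inputs consistent with a board form a product set, and $P_t$ writes nothing between $\Pi_t$ and $\Pi_{t+1}$. So $\pi_t$ has the same conditional law given either board. Moreover, $\Pi_{t+1}$ determines $z_t$.

Let $\phi(\Pi_t,z)\in[0,1]$ be the distance from uniform of the law of $\pi_t(z)$ given $\Pi_t$. Then

$$\delta_{t+1}=\mathbb E\,\phi(\Pi_t,z_t)\le\delta_t+\frac1s\sum_z\mathbb E\,\phi(\Pi_t,z)\le\delta_t+\sqrt{\frac{I(\pi_t;\Pi_t)}{2s}}.$$

The last step uses the inequalities of Pinsker and Jensen, together with $\sum_zI(\pi_t(z);\Pi_t)\le I(\pi_t;\Pi_t)$, which holds because the entries of $\pi_t$ are independent.

The other inputs are independent of $\pi_t$. Given them, $\Pi_t$ is determined by the $t\ell$ bits that $P_t$ has written. Thus $I(\pi_t;\Pi_t)\le p\ell$. Summing over $t$ bounds $\delta_{p+1}$, and the success probability is at most $\frac12+\delta_{p+1}$. □

### B.2 Storing a Table in Slots

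Let $V=\mathbb F_2^{\log_2q}$ and $Z=V^r$. For $u\in Z$, write $\chi_u(z)=\prod_l(-1)^{\langle u_l,z_l\rangle}$. Let

$$E=[r]\times(V\setminus\{0\})\times\{\pm1\},\qquad A(z)=\{(l,y,(-1)^{\langle y,z_l\rangle}):l\in[r],\ y\ne0\}.$$

Then $|E|=w$ and $|A(z)|=w/2$. For uniform $z$, each element of $E$ lies in $A(z)$ with probability $1/2$.

**LEMMA 3.** *Let $C$ and $(c_u)_{u\in Z}$ be integers with $|c_u|\le C$. There is a multiset $\mathcal G$ of at most $2^{r+1}sC$ subsets of $E$ such that, for every $z$,*

$$|\{Y\in\mathcal G:Y\subseteq A(z)\}|=sC+\sum_uc_u\chi_u(z).$$

PROOF. For each $u$, and each choice of signs $b_l$ for the indices with $u_l\ne0$, include the set $\{(l,u_l,b_l):u_l\ne0\}$ with multiplicity $C+c_u\prod_lb_l\in[0,2C]$. For each $u$, exactly one of these sets lies in $A(z)$, and its multiplicity is $C+c_u\chi_u(z)$. □

For $g:Z\to\{\pm1\}$, put $\hat g(u)=\sum_zg(z)\chi_u(z)$, so that $g=\frac1s\sum_u\hat g(u)\chi_u$. Call $g$ *flat* if $|\hat g(u)|\le K$ for all $u$.

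For $1\le t<p$ and $j\in E$, let $g_{t,j}(z)=1$ if $j\in A(\pi_t(z))$, and $-1$ otherwise. These functions and $\pi_p$ number at most $pw$, and each is a uniformly random sign function. By Hoeffding's inequality, all are flat except with probability $2pws\,e^{-K^2/(2s)}\le1/20$.

### B.3 The Instance

The types are $p$ disjoint copies $E_1,\dots,E_p$ of $E$, two types $*$ and $\omega$, and possibly some unused types.

Put $F_p=\Delta+K$. For $t=p-1,\dots,0$, let $F_t$ be the least multiple of $s$ that is at least $2RF_{t+1}$. Since $RF_{t+1}\ge K^2\ge s$, we have $F_t\le3RF_{t+1}$. Hence

$$n\ge4wF_0,\qquad\sum_{i>t}RF_i<F_t\quad(0\le t<p). \tag{2}$$

Player $P_t$ builds state $t$, with one block per slot. Suppose for now that all the functions are flat.

**State 0.** For each $j\in A(z_1)\subseteq E_1$, create $2F_0$ slots with permitted set $\{*,j\}$. This makes $wF_0$ slots.

**State $t$, for $1\le t<p$.** For each $j\in E_{t+1}$, apply Lemma 3 on $E_t$ with the integers $c_u=F_t\hat g_{t,j}(u)/s$ and $C=KF_t/s$. The resulting multiset $\mathcal G_{t,j}$ has at most $2^{r+1}KF_t$ members. Exactly $KF_t+F_tg_{t,j}(z)$ of them lie in $A(z)$. Create a slot with permitted set $\{*,j\}\cup Y$ for each member $Y$. This makes at most $RF_t$ slots in all.

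**State $p$.** Round the numbers $F_p\hat\pi_p(u)/s$ to adjacent integers $c_u$ so that $G=\sum_uc_u\chi_u$ satisfies $|G(z)-F_p\pi_p(z)|\le K$ for all $z$. Such a rounding exists, because independent unbiased rounding fails at each $z$ with probability at most $2e^{-2K^2/s}<1/s$. It follows that

$$\pi_p(z)\,G(z)\ge\Delta\quad\text{for all }z. \tag{3}$$

Apply Lemma 3 on $E_p$ with $C=C_p=\lceil KF_p/s\rceil$ to obtain $\mathcal G_p$. Create a slot $\{*\}\cup Y$ for each member $Y$. Since $sC_p\le2KF_p$ and $w\ge2$, this makes at most $RF_p$ slots.

**Padding.** Using slots that permit all $k$ types, pad each state $t\ge1$ to exactly $RF_t$ slots. Pad state 0 so that the total is $n$. A player with a function that is not flat creates only padding slots. Thus the tree does not depend on the inputs.

**The histogram.** Set $x_j=F_0$ on $E_1$, $x_j=KF_t$ on $E_{t+1}$ for $1\le t<p$, and $x_j=0$ on unused types. Set

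$$x_*=\frac w2\sum_{t=0}^{p-1}F_t+sC_p,$$

and let $x_\omega$ bring the total to $n$. The entries other than $x_\omega$ sum to at most $\frac32wF_0+\sum_{t\ge1}RF_t\le2wF_0$. So $x_\omega\ge2wF_0$ by (2). The vector $x$ does not depend on the inputs either.

### B.4 The Most Violated Set

**LEMMA 4.** *If all the functions are flat, then $d(x)=\max(0,G(z_p))$.*

PROOF. By Lemma 1, we must maximize $N(S)-x(S)$. The value is 0 at $S=[k]$. It is at most 0 if $*\notin S$, since then $N(S)=0$. It is also at most 0 if $\omega\in S\ne[k]$, since there are fewer than $(w+1)F_0\le x_\omega$ non-padding slots.

Now let $*\in S$ and $\omega\notin S$. Unused types have no effect. With $S_t=S\cap E_t$, we have $N(S)-x(S)=-x_*+\sum_{t=0}^p\Phi_t$, where

$$\Phi_0=F_0\big(|S_1\cap A(z_1)|-|S_1\setminus A(z_1)|\big),$$

$$\Phi_t=\sum_{j\in S_{t+1}}\big(|\{Y\in\mathcal G_{t,j}:Y\subseteq S_t\}|-KF_t\big)\quad(1\le t<p),$$

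$$\Phi_p=|\{Y\in\mathcal G_p:Y\subseteq S_p\}|.$$

For $1\le t<p$, each $j\in E_{t+1}$ contributes a value in $[-KF_t,(2^{r+1}-1)KF_t]$ to $\Phi_t$, whether or not it belongs to $S$. So $\Phi_t$ ranges over an interval of length at most $RF_t$. The same holds for $t=p$.

Let $S^\circ$ be the set with $S_t^\circ=A(z_t)$ for all $t$. Suppose $S$ first differs from it in group $t$. Then $\Phi_0,\dots,\Phi_{t-2}$ agree on the two sets.

In $\Phi_{t-1}$, an included type contributes $+F_{t-1}$ if it lies in $A(z_t)$, and $-F_{t-1}$ otherwise. So $S$ loses at least $F_{t-1}$ in this term. By (2), it gains less than $F_{t-1}$ in the later terms. Hence $S^\circ$ is the best such set, and its value is

$$-x_*+\frac w2\sum_{t<p}F_t+sC_p+G(z_p)=G(z_p).\qquad\square$$

By (3), $d(x)=0$ when $z_{p+1}=-1$, and $d(x)\ge\Delta$ when $z_{p+1}=1$.

The players simulate a sweep by writing their states' upward messages. Since $x$ is fixed, everyone can compute the root's replies and its output. They simulate a streaming pass by processing their slots in the order $P_p,\dots,P_0$, each writing the memory contents when done.

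Either way, they guess $z_{p+1}$ with probability at least $\frac{19}{20}\cdot\frac23>0.6$. Lemma 2 then gives $\ell\ge s/(50p^3)$. □

## C. PROOF OF THEOREM 3

We use Bernstein's inequality in the following form. Suppose $X$ is a sum of independent terms, each within $b$ of its mean, and $\operatorname{Var}X\le W$. Then, for any $L>0$,

$$\Pr\big[|X-\mathbb EX|>\sqrt{2WL}+bL\big]\le2e^{-L}. \tag{4}$$

Call $\operatorname{ex}(h(a))-d(x)$ the *gap* of $a$. Moving one slot changes the excess by at most 1, so the initial gap is at most $n$.

**LEMMA 5.** *If the gap of $a$ is at most $D$, some optimal assignment $a^*$ moves at most $D$ slots out of each type.*

PROOF. Choose an optimal $a^*$ that differs from $a$ on the fewest slots. Draw an arc $a(v)\to a^*(v)$ for each such slot. There is no cycle, since undoing one would preserve the histogram. So the arcs split into simple paths, each from a type with $h_i(a)>h_i(a^*)$ to a type with $h_j(a)<h_j(a^*)$.

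By the choice of $a^*$, undoing any one path strictly increases the excess. This forces $h_i(a^*)\ge x_i$ at its start and $h_j(a^*)\le x_j$ at its end. Undoing all the paths therefore increases the excess by exactly their number. There are thus at most $D$ paths, and each leaves a given type at most once. □

**The exact sweep.** Suppose the gap is at most $m$, and take $a^*$ from Lemma 5. Keep its moves from $i$ to $j$ whenever $|C_{ij}|\le m$, since the root received those classes in full.

Carry out each remaining move using a received member of its class that has not yet been used. One is available, because $m$ members were received and at most $m$ moves leave the type. So the root can realize $h(a^*)$, and the sweep ends with an optimal assignment.

**The sampling sweep.** Define $\mu_\rho=\sum_v\tau_v(e_{\rho(v)}-e_{a(v)})$.

**LEMMA 6.** *If the gap of $a$ is at most $D$, then $\min_\lambda\operatorname{ex}(h(a)+\sum_\rho\lambda_\rho\mu_\rho)=d(x)$.*

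PROOF. Each vector in the minimum is the expected histogram of a random assignment. By Lemma 1, the minimum is at least $d(x)$.

For the converse, let $a^*$ from Lemma 5 move $f_{ij}$ slots from $i$ to $j$, so that $\sum_jf_{ij}\le D$. Keep these moves when $|C_{ij}|\le2D$. The slots involved have $\tau_v=1$.

In each larger class, at least $|C_{ij}|-D\ge|C_{ij}|/2$ members take no part in a kept move. Share the $f_{ij}$ moves equally among them. Each sends to $j$ a fraction at most $2f_{ij}/|C_{ij}|=(f_{ij}/D)\tau_{ij}$. Summing over $j$, each slot $v$ moves a total fraction at most $\tau_v$. Hence

$$h(a^*)-h(a)\in Q:=\sum_v\tau_v\operatorname{conv}\{e_j-e_{a(v)}:j\in Y_v\}.$$

A linear functional on $Q$ is maximized at $\mu_\rho$ when $\rho$ sorts its coefficients in decreasing order. So $Q$ is the convex hull of the $\mu_\rho$. □

Suppose the gap is at most $D$, where $D>m\ge L$. Put $\xi=3kD\sqrt{L/m}\ge1$, and note that

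$$\sum_v\tau_v\le\sum_{i,j}|C_{ij}|\tau_{ij}\le2k^2D.$$

We apply (4) three times.

1. In class $C_{ij}$, the expected number of labels below $m\tau_{ij}/D$ is at most $2m$. So the actual number is at most $5m$. When this holds for all classes, the root receives every slot with $u_v\le m\tau_v/D$.
2. Computed from all such slots, $\hat\mu_\rho$ has mean $\mu_\rho$. Each coordinate has variance at most $2k^2D^2/m$, and its terms are within $D/m$ of their means. So $\|\hat\mu_\rho-\mu_\rho\|_\infty\le\xi$ for every $\rho$.
3. Given $\lambda'$, the new histogram has mean $h(a)+\sum_\rho\lambda'_\rho\mu_\rho$. Each coordinate has variance at most $2k^2D$, and its terms are within 1 of their means. So each coordinate is within $\xi$ of its mean.

These statements all hold except with probability $2(k^2+k\cdot k!+k)e^{-L}\le1/(10p)$.

The excess is $k$-Lipschitz in the maximum norm. By Lemma 6 and item 2, the root's estimate is within $k\xi=\gamma D/4$ of $d(x)$.

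Three changes lead from that estimate to the new excess: replacing $\hat\mu$ by $\mu$, replacing $\lambda$ by $\lambda'$, and making the random moves. The second alters each coordinate by at most 1, because $\|\mu_\rho\|_\infty\le n$. So each change costs at most $k\xi$, and the new gap is at most $4k\xi=\gamma D$.

**Parameters.** We may assume $p\le\lceil\log_2(n+1)\rceil$, since further sweeps improve the claimed sizes only by a constant factor. With probability at least $0.9$, every sampling sweep succeeds. Messages have $O(k^2m(k+\log n))$ bits.

For part 1, take $m=\lceil144k^4L\,n^{2/(p+1)}\rceil$. Then $\gamma\le n^{-1/(p+1)}$, so $\gamma^{p-1}n\le m$. An exact sweep therefore occurs by sweep $p$, after which the root knows the histogram whether or not the sampling succeeded.

For part 2, take $m=\lceil144k^4L\,(n/\Delta)^{2/p}\rceil$. Either an exact sweep occurs, or the last estimate has error at most $\gamma^pn/4\le\Delta/4$. □

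## D. PROOFS OF THEOREM 1 AND COROLLARY 1

Under (1), $\operatorname{poly}(k,\log n)=n^{o(1)}$. So Theorem 3 gives the upper bound in Theorem 1.

For the lower bound, fix $0<\sigma'<\sigma$. Let $q$ be the largest power of two not exceeding $k/(2p\log_2n)$, and let $r=\lfloor\sigma'\log n/\log q\rfloor$. Then $q\to\infty$, $q=n^{o(1)}$, and $pw+2\le2prq\le k$.

It follows that $s=n^{\sigma'+o(1)}$ and $2^r=n^{o(1)}$. Both $K$ and $R$ are $n^{\sigma'/2+o(1)}$. Theorem 2 therefore needs a population of

$$n^{p\sigma'/2+\max(\delta,\sigma'/2)+o(1)},$$

which is below $n$ for large $n$ because $\sigma'<\sigma$. Thus $\ell_p\ge n^{\sigma'-o(1)}$ for every such $\sigma'$. □

For part 1 of the corollary, apply Theorem 2 with $q=2$ and $r=\lfloor(k-2)/(2p)\rfloor$.

For part 2, Theorem 3 with $p=\lceil2\log n/\log k\rceil$ gives size $k^{O(1)}$. Conversely, suppose size $k^c$ suffices with $p\le\log n/\log k$, so that $p\le\sqrt k$. Take a power of two $q\in[k^{1/4},2k^{1/4})$ and $r=4c+8$. For large $k$, we have $pw+2\le k$ and $s/(50p^3)>k^c$. The population condition of Theorem 2 must therefore fail. This gives $n\le k^{O(cp)}$, so $p=\Omega(\log n/\log k)$. □

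## E. PROOF OF THEOREM 4

For part 1, the root forms $\hat x$ by adding independent integer noise to each coordinate, taking the value $g$ with probability proportional to $e^{-\epsilon|g|/2}$ [10]. One record changes $x$ by at most 2 in $L_1$, so $\hat x$ is $\epsilon$-differentially private.

Run part 1 of Theorem 3 on $\hat x$ and output the final histogram, which is always extendable. If the assignment is optimal and $x$ is extendable, then $\frac12\|\tilde x-x\|_1\le\|\hat x-x\|_1$. The right side has mean at most $2k/\epsilon$. By Markov's inequality and a union bound, the error is at most $20k/\epsilon$ with probability at least $0.8$.

For part 2, any two histograms of $n$ records are joined by at most $n$ single-record changes. Under pure differential privacy, an output that has probability 0 on an extendable input therefore has probability 0 on every input. So an always consistent mechanism returns an extendable histogram for every $x$.

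Suppose its error is below $\Delta=\lceil n^\delta\rceil$. Accept $x$ when $\frac12\|\tilde x-x\|_1<\Delta$. This accepts with probability at least $2/3$ if $d(x)=0$, and never if $d(x)\ge\Delta$. It thus solves Problem 1 with size $n^\sigma$. Since $\sigma<\min\{2/(p+1),2(1-\delta)/p\}$, Theorem 1 gives a hierarchy on which this is impossible for large $n$. □

## F. PROOF OF THEOREM 5

Put

$$c=13k^3,\qquad B=\max(2c,\lceil n^{1/J}\rceil),\qquad\eta=\frac1{4kB\alpha}.$$

The root forms $\hat x$ as in Appendix E and makes no further use of $x$, which gives privacy. Except with probability $\beta/2$, $\|\hat x-x\|_1\le\alpha$. If any vector requested below does not exist, the root outputs an arbitrary histogram.

**The sketch.** For $i\ne j$, let $M_{ij}$ count the slots that permit both types. Put $\kappa(S)=\max_{i\in S,\,j\notin S}M_{ij}$, with an empty maximum equal to 0. A slot *crosses* $S$ if $Y_v$ meets both $S$ and its complement. At most $k^2\kappa(S)$ slots do so. For the assignment $a(v)=\min Y_v$,

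$$N(S)=h(a)(S)-|\{v:v\text{ crosses }S,\ a(v)\in S\}|. \tag{5}$$

Let $L=\lceil\ln(4(2^k+k^2)/\beta)\rceil$ and $m=\lceil9k^2L/\eta^2\rceil$. Give each slot a uniform label $u_v$. Sample it if $u_v\le p_v$, where $p_v$ is the largest value of $\min(1,m/M_{ij})$ over pairs in $Y_v$. Slots with a single permitted type are not sampled.

Nodes report their contributions to $h(a)$ and to the $M_{ij}$. For each pair, they also report the (up to) $5m$ slots with the smallest labels that permit it. This has the claimed size. By (4), the root receives the whole sample except with probability $2k^2e^{-L}$.

The root estimates the last term of (5) by giving each sampled slot weight $1/p_v$. A slot that crosses $S$ and has $p_v<1$ satisfies $1/p_v\le\kappa(S)/m$. So the variance is at most $k^2\kappa(S)^2/m$. By (4) and a union bound, except with total probability $\beta/2$, the root obtains estimates with

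$$|\hat N(S)-N(S)|\le\eta\kappa(S)\quad\text{for all }S. \tag{6}$$

Assume from now on that (6) holds, that $x$ is extendable, and that $\|\hat x-x\|_1\le\alpha$.

**One point per scale.** Put $\theta_t=\alpha B^t$. For $0\le t<J$, the root picks $y_t\in\mathbb R^k$ with sum $n$ such that $\|y_t-\hat x\|_1\le2k^2\theta_t$ and

$$y_t(S)\ge\hat N(S)-\eta\kappa(S)+\min(\theta_t,\kappa(S))/k\quad\text{for all }S.$$

To see that one exists, start from an assignment with histogram $x$. For each pair of types, choose $\min(\theta_t,M_{ij})$ slots that permit both. Spread every chosen slot uniformly over its permitted set. This moves the histogram by at most $k^2\theta_t$ in $L_1$. Each chosen slot that crosses $S$ puts mass at least $1/k$ in $S$. So $S$ receives at least $N(S)+\min(\theta_t,\kappa(S))/k$, which suffices by (6).

Whichever $y_t$ is picked, $\|y_t-x\|_1\le3k^2\theta_t$. Since $x(S)\ge N(S)$,

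$$y_t(S)-N(S)\ge-3k^2\theta_t. \tag{7}$$

If $\kappa(S)\le\theta_{t+1}$, then $2\eta\kappa(S)\le\min(\theta_t,\kappa(S))/(2k)$. In that case (6) gives

$$y_t(S)-N(S)\ge\min(\theta_t,\kappa(S))/(2k). \tag{8}$$

**Combining the scales.** Let $\Lambda=\sum_{t<J}(c/B)^t\in[1,2]$ and

$$y=\Lambda^{-1}\sum_{t<J}(c/B)^ty_t.$$

The *level* of $S$ is the least $t\ge0$ with $\kappa(S)\le\theta_{t+1}$. It is below $J$ because $\theta_J\ge n$.

If $S$ has level 0, then (8) gives $y(S)\ge N(S)$. If $S$ has level $t\ge1$, then $\kappa(S)>\theta_t$. Using (7) for indices below $t$ and (8) for the rest,

$$y(S)-N(S)\ge\frac\alpha\Lambda\Big(\frac{c^t}{2k}-3k^2\sum_{i<t}c^i\Big)\ge\frac{\alpha c^t}{8k}\ge k.$$

Also,

$$\|y-x\|_1\le3k^2\alpha\sum_{t<J}c^t\le6k^2\alpha c^{J-1}.$$

**Rounding.** For sets of level 0, $\eta\kappa(S)<1/2$. The root therefore recovers $N(S)$ exactly by rounding $\hat N(S)$. It outputs an integer vector $\tilde x$ with sum $n$ such that $\|\tilde x-y\|_\infty<1$ and $\tilde x(S)\ge N(S)$ for all sets of level 0.

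Such a vector exists. Since $y$ has sum $n$ and $y(S)\ge N(S)$ for all $S$, max-flow/min-cut shows that $y$ is the histogram of a fractional assignment. Integrality of flows then gives an assignment whose histogram lies between $\lfloor y\rfloor$ and $\lceil y\rceil$.

Every permitted choice of $\tilde x$ also satisfies the inequalities of positive level, because $y$ satisfies them with slack at least $k$. By Lemma 1, $\tilde x$ is extendable. Finally,

$$\|\tilde x-x\|_1\le6k^2\alpha c^{J-1}+k\le c^J\alpha.\qquad\square$$
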